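# Multi-level checkpointing for silent errors with correlated misses: first-order bounds for long linear workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial verification misses some silent errors, and an error that was missed once may well be missed again. We ask what overhead such a detector allows when $m$ checkpoints, possibly corrupted, can be kept. We study rare silent errors (rate $\lambda\to0$) on long chains of short tasks. The number of partial verifications needed to expose an error may follow any unbounded law. From this law and the verification costs we define an easily computed quantity $\Phi_m$. Let $C$ be the checkpoint cost. Up to absolute constants, no adaptive strategy with $m$ checkpoints has overhead below $\sqrt{\lambda(C+\Phi_m)}$. This value is reached with $2m-1$ checkpoints, and within a factor $\sqrt m$ with $m$ checkpoints. That factor cannot be removed. For rapidly decaying tails and fixed $m$, the optimum is asymptotic to $\sqrt{2\lambda(C+\Phi_m)}$ as guaranteed verifications become expensive. For power-law tails, we determine how many checkpoints are useful and find a phase transition at exponent $1$.

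**Keywords:** Silent errors, Partial verification, Correlated misses, Multi-level checkpointing, Linear workflows, Lower bounds

## 1. Introduction

A silent error corrupts data without stopping the computation, so it can spoil a checkpoint unnoticed. The usual remedy is a guaranteed verification before every checkpoint. Cheaper partial verifications can be added in between to catch most errors early.

Benoit, Cavelan, Robert and Sun [1] combine these tools with multi-level checkpointing on a chain of tasks. In their framework, fail-stop errors get a whole hierarchy of checkpoints. Silent errors get a single verified memory checkpoint, and a detector described by its recall, with independent misses.

Recall, however, is an average over errors. A large corruption may be caught at once, while a small one passes test after test. Silent errors therefore have levels of their own, and this raises a question: *given the full law of the detector's misses, what is the best overhead with $m$ memory checkpoints?*

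We answer to first order in the error rate $\lambda$. We consider silent errors only, on chains whose length is large, and whose tasks are small, compared with $\lambda^{-1/2}$. The answer involves $\Phi_m$, the least expected cost of exposing an error in at most $m$ escalating rounds of verification, the last of which is guaranteed.

**Arbitrary detectors.** Write the optimal overhead as $\kappa_m\sqrt\lambda$. For every detector that no fixed number of partial verifications makes conclusive, we prove
$$\tfrac16\sqrt{C+\Phi_m}\le\kappa_m\le6\sqrt{C+m\Phi_m},\qquad \kappa_{2m-1}\le6\sqrt{C+\Phi_m}.$$
The lower bound covers all randomized adaptive strategies, and the factor $m$ under the square root is necessary for some detectors.

**Light tails.** Suppose that the escape probability decays rapidly, as it does for independent misses. For fixed $m$ and expensive guaranteed verifications, $\kappa_m\sim\sqrt{2(C+\Phi_m)}$. This is the Young/Daly formula [2, 3] with checkpoint cost $C+\Phi_m$.

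**Heavy tails.** Suppose that an error escapes $j$ partial verifications with probability $\Theta(j^{-\beta})$. Let $N$ be the cost ratio of guaranteed to partial verifications, and let checkpoints cost no more than partial verifications, up to a constant. To come within a constant factor of unlimited memory, $\ln\ln N/|\ln\beta|+O(1)$ checkpoints are necessary and sufficient if $\beta\ne1$. For $\beta=1$ the number is $\Theta(\log N)$. Every exponent $\beta$ is compatible with every recall in $(0,1)$.

Section 2 gives the model and two protocols, and Section 3 proves the lower bounds. Section 4 treats light tails, and Section 5 evaluates specific detectors. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Checkpointing with several memory slots

### 2.1. Model

A chain of tasks has positive weights, with total $W$ and maximum $w$. The platform holds one live state and $m$ slots. At any time, a strategy may:

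- execute the next task on the live state, replacing it by the output;
- save the live state in any slot, at cost $C$;
- recover the content of a slot at cost $R$, or the input for free;
- apply a guaranteed verification to the live state, at cost $V^*$;
- apply a partial verification, at cost $V$ with $0<V\le V^*$, at most once per task execution.

Errors strike task executions according to a Poisson process of rate $\lambda$. An error corrupts the output of that execution and every state computed from it. The other operations are protected, and there are no false alarms. A strategy may be randomized and may use everything it has observed. It must stop almost surely, with a final output that has passed a guaranteed verification.

Each error carries a random binary sequence. These sequences are independent and share an arbitrary law. The $j$-th partial verification of a state corrupted by that error reveals it if and only if the $j$-th bit is $1$. Let $X\in\{1,2,\dots,\infty\}$ be the index of the first $1$. The recall is $r=\mathbb P(X=1)$, and independent misses, as in [1], correspond to geometric $X$. None of our arguments depends on how several errors in one state interact.

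We assume throughout that $\mathbb P(X>j)>0$ for all $j$, and we set
$$G(x)=\mathbb P(VX>x),\qquad Y=\min(VX,V^*).$$
Thus **an error stays hidden until at least $Y$ time has been spent verifying states that it has corrupted.**

Let $H_m$ be the infimum of $\mathbb E[\text{execution time}]/W-1$ over all strategies. Fix $m$, the costs and the detector. Let $\lambda\to0$ along any family of chains with
$$w\sqrt\lambda\to0,\qquad W\sqrt\lambda\to\infty .$$
We write $\kappa_m$ for any limit point of $H_m/\sqrt\lambda$; all our bounds hold for each of them. Positions and lengths along the chain are measured in units of $\lambda^{-1/2}$.

### 2.2. Escalation plans

A *plan* with $L$ levels is a sequence $0=x_0<x_1<\dots<x_L=V^*$. Its *terms* are $a_\ell=x_\ell\,G(x_{\ell-1})$, and
$$\Phi_m=\min\Big\{\sum_{\ell=1}^La_\ell\ :\ \text{plans with }L\le m\Big\}.$$
The sum is the expected total paid when $x_1,x_2,\dots$ are tried in turn until one is at least $Y$. For a finite set $B$, let $\lceil y\rceil_B$ be the least element of $B$ that is at least $y$.

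**Lemma 1.**

(i) *Let $x_1,\dots,x_k$ be any positive numbers with $x_k\ge V^*$, and define their terms by the same formula. Then some plan has its levels below $V^*$ at multiples of $V$, and its terms bounded by a subsequence of $a_1,\dots,a_k$.*

(ii) *Every plan satisfies $\sum_\ell a_\ell\ge\mathbb EY$.*

(iii) *If $B$ consists of at most $m$ positive numbers and $\max B\ge V^*$, then $\mathbb E\lceil Y\rceil_B\ge\Phi_m/4$.*

*Proof.* (i) Stop at the first number that is at least $V^*$, and replace it by $V^*$. Round the others down to multiples of $V$, which leaves $G$ unchanged. Then delete each number that does not exceed all its predecessors, including $x_0$.

(ii) The last level paid is at least $Y$.

(iii) Replace the elements above $V^*$ by $V^*$. Scan downward from $V^*$, keeping an element only if it is at most half of the last one kept. This gives a plan whose last level paid is at most $2\lceil Y\rceil_B$. The total paid is at most twice the last level paid. ∎

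By (i), dynamic programming over the multiples of $V$ computes $\Phi_m$ in $O(m\lceil V^*/V\rceil^2)$ operations. From now on, the plans used in protocols have the form given by (i).

### 2.3. Two protocols

**Theorem 1.** *Every plan with at most $m$ levels gives*
$$\kappa_m\le\sqrt{2(C+a_1)}+2\sum_{\ell\ge2}\sqrt{a_\ell}+2\sqrt{2\,\mathbb EY}.\tag{1}$$
*Moreover, $\kappa_m\le6\sqrt{C+m\Phi_m}$ and $\kappa_{2m-1}\le6\sqrt{C+\Phi_m}$.*

Both protocols repeat a *pattern*: a stretch of length $T$ with a finite list of operations, ending with a guaranteed verification and a checkpoint. The initial state of the pattern is retained until that final checkpoint.

The *loss* of a single error at position $y$ is the distance to its detection point from the last checkpoint before $y$ that is still retained at that time. The *rate* of the pattern is
$$\frac1T\Big(\text{cost of its operations}+\int_0^T\mathbb E[\text{loss at }y]\,dy\Big).$$
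Lemma 2 below shows that $\kappa_m$ is at most the rate of any pattern that uses at most $m$ slots.

#### 2.3.1. Placing checkpoints and background verifications

Choose periods $T_1\le\dots\le T_L=T$, each dividing the next, and take a checkpoint at every multiple of $T_1$. At a given position, verifications precede the checkpoint.

For a parameter $A>0$, place a partial verification at every multiple of $V/A$, and a guaranteed one at every multiple of $V^*/A$. These cost at most $2A$ per unit of length, and they detect every error within distance $Y/A$.

The *level* of an error is the least $\ell$ with $Y\le x_\ell$. Both protocols will have the following property: an error of level $\ell$ is detected while the last multiple of $T_\ell$ before it is still retained. The mean loss over the pattern is then at most
$$\frac{\mathbb EY}{A}+\frac{T_1}2+\sum_{\ell:\,T_\ell>T_1}G(x_{\ell-1})\frac{T_\ell}2.\tag{2}$$

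#### 2.3.2. With one slot per level

For each $\ell$, retain the last multiple of $T_\ell$. This uses at most $L$ slots. Before each checkpoint, find the largest $\ell$ such that $T_\ell$ divides its position. Run $x_\ell/V$ partial verifications if $\ell<L$, and a guaranteed one if $\ell=L$. An error of level $\ell$ is caught before the next multiple of $T_\ell$ is saved, so (2) applies.

The operations cost at most
$$2A+\frac{C+x_1}{T_1}+\sum_{\ell\ge2}\frac{x_\ell}{T_\ell}$$
per unit of length. Take $A=\sqrt{\mathbb EY/2}$ and $T_1=\sqrt{2(C+x_1)}$. For $\ell\ge2$, let $T_\ell$ be the least number $2^iT_1$, with integer $i\ge0$, that is at least $\sqrt{x_\ell/G(x_{\ell-1})}$. These periods are nondecreasing.

Each level $\ell\ge2$ contributes at most $\sqrt{a_\ell}$ to the operation cost and at most $\sqrt{a_\ell}$ to (2). This proves (1). For an optimal plan, Lemma 1(ii) and Cauchy–Schwarz give
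$$\kappa_m\le\sqrt{2C}+(2+2\sqrt2)\sqrt{m\Phi_m}\le6\sqrt{C+m\Phi_m}.$$

#### 2.3.3. With two slots per level

Take an optimal plan for $\Phi_m$. Retain the last *two* multiples of $T_\ell$ for each $\ell<L$, and the last multiple of $T_L$. This uses at most $2m-1$ slots. The only verification added to the background is the final guaranteed one.

Let $T_1=\max(\sqrt{2C},\,x_1/A)$, and let $T_\ell$ be the least number $2^iT_1$, $i\ge0$, that is at least $x_\ell/A$. An error of level $\ell<L$ is detected within distance $T_\ell$, hence before two further multiples of $T_\ell$ have been saved. An error of level $L$ is detected within the pattern. So (2) applies again.

The operations cost at most $3A+C/T_1$ per unit of length. The rate is therefore at most $\sqrt{2C}+3A+2\Phi_m/A$. With $A=\sqrt{2\Phi_m/3}$, this is at most $6\sqrt{C+\Phi_m}$.

#### 2.3.4. Executing a pattern on the chain

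The following lemma completes the proof of Theorem 1.

**Lemma 2.** *If a pattern uses at most $m$ slots, then $\kappa_m$ is at most its rate.*

*Proof.* Perform the operations in order, each at the first admissible task boundary at or after its nominal position. Consecutive partial verifications then fall on distinct tasks, while the final guaranteed verification and checkpoint share a boundary. Since $w\sqrt\lambda\to0$, all positions move by $o(1)$.

At the first alarm, recover the retained checkpoints from newest to oldest, applying a guaranteed verification to each, until one passes. From that checkpoint, execute the remaining tasks of the pattern and apply a guaranteed verification. Repeat until it passes, then save the result.

An error strikes the pattern with probability $O(\sqrt\lambda)$. The diagnosis costs $O(1)$, so it contributes $o(1)$ in expectation. Two or more errors strike with probability $O(\lambda)$, and they then cost $O(\lambda^{-1/2})$ in expectation, which is again $o(1)$ overall. A single error strikes in $dy$ with probability $(1+o(1))\sqrt\lambda\,dy$, and wastes $\lambda^{-1/2}$ times its loss.

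The expected excess time per pattern is thus at most $T$ times the rate, plus $o(1)$. There are $(1+o(1))W\sqrt\lambda/T$ patterns. The leftover tasks, run with one final guaranteed verification, add $O(1)$. ∎

## 3. Lower bounds for adaptive strategies

A general strategy may be aperiodic, roll back without an alarm, or maintain several branches of the computation. We first replace it by a deterministic object.

### 3.1. Traces

A *trace* of length $P$ consists of:

- a finitely supported measure $\mu$ on $[0,P]$, which records verification time;
- sets $F(t)\subset[0,t)$ for $0<t\le P$, which record the available restart positions.

The map $F$ is piecewise constant, with finitely many pieces. Each $F(t)$ contains $0$ and at most $m$ other points, and
$$F(t')\cap[0,t)\subset F(t)\qquad(t<t').\tag{3}$$
The nonzero points of $\bigcup_tF(t)$ are the *checkpoints*. Define
$$b(y,t)=\max\{b\in F(t):b<y\},$$
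$$h_z(y)=\sup\{t-b(y,t):\ y\le t\le P,\ \mu[y,t]<z\},$$
with $\sup\emptyset=0$, and let $h=\mathbb E\,h_Y$. The *cost* of the trace is
$$\Gamma=C\cdot\#\{\text{checkpoints}\}+\mu[0,P]+\int_0^Ph(y)\,dy .$$

**Lemma 3.** *If every sufficiently long trace satisfies $\Gamma\ge\kappa P$, then $\kappa_m\ge\kappa$.*

We postpone the proof to Section 3.4.

The checkpoints cut a trace into *segments*. Taking $t=y$ in the definition of $h_z$ shows that
$$\int_Ih\ge|I|^2/2\quad\text{for every segment }I.\tag{4}$$
In particular, the last segment has length at most $\sqrt{2\Gamma}$.

Let $\gamma=\mu+h(y)\,dy$. Given $A>0$, call $y\in(0,P]$ *good* if $\gamma[y-s,y]<As$ for every $s>0$.

**Lemma 4.**

(i) *The points that are not good have measure at most $2\Gamma/A$.*

(ii) *Let $y$ be good, $y\le t\le P$ and $0\le u<u'\le Ay$. Suppose that $p=\mathbb P(Y>\mu[y-u'/A,\,t])$ is positive. Then some $b\in F(t)$ satisfies*
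$$u<A(y-b)<\frac{A^2u'}{(u'-u)\,p}.$$

*Proof.* Part (i) is the Hardy–Littlewood inequality on the line: the union of the intervals $I$ with $\gamma(I)\ge A|I|$ has measure at most $2\gamma(\mathbb R)/A$.

For (ii), take $b=b(y-u/A,t)$. On the interval $(y-u'/A,\,y-u/A)$ we have $h\ge p\,(y-b)$. Since $y$ is good, integration gives $p\,(y-b)(u'-u)/A<u'$. ∎

### 3.2. With an arbitrary detector

**Theorem 2.** *We have $\kappa_m\ge\sqrt{2C}$ and $\kappa_m\ge\sqrt{\Phi_m/32}$. Hence $\kappa_m\ge\frac16\sqrt{C+\Phi_m}$.*

*Proof.* Let $\kappa>\kappa_m$. By Lemma 3, there are arbitrarily long traces with $\Gamma<\kappa P$.

By (4), a segment of length $T$ that ends at a checkpoint costs at least $C+T^2/2\ge\sqrt{2C}\,T$. Hence $\kappa P\ge\sqrt{2C}\,(P-\sqrt{2\kappa P})$, and letting $P\to\infty$ gives $\kappa\ge\sqrt{2C}$.

Now take $A=4\kappa$, so that the good points have measure at least $P/2$. Put
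$$t_0=\frac1A\max\Big(V^*,\frac{\Phi_m}{\mathbb P(Y=V^*)}\Big).$$
For a good $t>t_0$, let $B(t)=\{A(t-b):b\in F(t)\}$. Every value $z$ of $Y$ satisfies $\mu[t-z/A,t]<z$. Therefore
$$h_z(t-z/A)\ \ge\ t-b(t-z/A,\,t)\ \ge\ \lceil z\rceil_{B(t)}/A.\tag{5}$$

We claim that $\mathbb E\lceil Y\rceil_{B(t)}\ge\Phi_m/4$. If some checkpoint in $F(t)$ gives an element of $B(t)$ that is at least $V^*$, then the element $At$ is never used, and Lemma 1(iii) applies to the others. Otherwise $\lceil V^*\rceil_{B(t)}=At$, so the expectation is at least $At\,\mathbb P(Y=V^*)\ge\Phi_m$.

Integrate (5) over the good points $t>t_0$ for each fixed $z$, and then average over $z$. This gives
$$\kappa P>\int h\ge\Big(\frac P2-t_0\Big)\frac{\Phi_m}{4A}.$$
Letting $P\to\infty$ yields $\kappa^2\ge\Phi_m/32$. ∎

### 3.3. With exactly one slot per level

The two-slot protocol lets all levels share the same verifications. The next theorem shows that with $m$ slots this sharing can be impossible, so that the gap between Theorems 1 and 2 is real.

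**Theorem 3.** *For every $m\ge2$, there are a detector and a cost $V^*$ such that, with $C=V=1$,*
$$\Phi_m\le m,\qquad\kappa_m\ge m/4,\qquad\kappa_{2m-1}\le6\sqrt{m+1}.$$

*Proof.* Set $A=4m$, $x_\ell=(18A^4)^{\ell-1}$ and $V^*=x_m$. Let $X$ take the values $x_1,\dots,x_{m-1},\infty$, with $\mathbb P(X\ge x_\ell)=1/x_\ell$ for $\ell\le m$. The plan $(x_\ell)$ has all its terms equal to $1$. This gives the first claim and, by Theorem 1, the third. Note that $\mathbb P(Y=x_\ell)\ge1/(2x_\ell)$.

Consider a trace with $\Gamma\le mP$, and let $t_0=9A^3x_m$. The set $\mathcal G$ of good points above $t_0$ has measure $P'\ge P/2-t_0$.

*Each level occupies one slot.* Let $t\in\mathcal G$. Apply Lemma 4(ii) with $y=t$ and $(u,u')=(x_\ell/2,x_\ell)$. Here $p\ge1/x_\ell$, so some $b\in F(t)$ has $A(t-b)\in(x_\ell/2,\,2A^2x_\ell)$. These $m$ ranges are disjoint and lie below $At$. Hence $F(t)$ consists of points $b_1(t)>\dots>b_m(t)>b_{m+1}(t)=0$, and $d_\ell=A(t-b_\ell(t))$ lies in the $\ell$-th range for $\ell\le m$.

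*Each retained checkpoint has been heavily verified.* We claim that
$$\mu\big[b_\ell(t)-x_\ell/(4A),\ t\big]\ge x_\ell\qquad(\ell\le m).\tag{6}$$
Otherwise, Lemma 4(ii) with $(u,u')=(d_\ell,\,d_\ell+x_\ell/4)$ gives
$$d_{\ell+1}<4A^2(d_\ell+x_\ell/4)\le9A^4x_\ell .$$
This contradicts $d_{\ell+1}>x_{\ell+1}/2$ if $\ell<m$, and $t>t_0$ if $\ell=m$.

*Renewing a level needs new verifications.* Let $t<t'$ be in $\mathcal G$ with $F(t)\ne F(t')$, and let $\ell$ be the largest index with $b_\ell(t)\ne b_\ell(t')$. By (3), either $b_\ell(t')\ge t$, or $b_\ell(t')=b_i(t)$ for some $i<\ell$. In both cases $b_\ell(t')\ge t-x_\ell/(4A)$.

By (6) at $t'$, we get $\mu[t-x_\ell/(2A),t']\ge x_\ell$. Since $t$ is good, $\mu[t-x_\ell/(2A),t]<x_\ell/2$. Therefore
$$\mu(t,t']>x_\ell/2\ge\tfrac14(x_1+\dots+x_\ell).$$
Choose one point of $\mathcal G$ in each piece of $F$ that meets $\mathcal G$. Let $n_\ell$ count the changes of $b_\ell$ along these points, taken in increasing order. Summing the last inequality gives $\mu[0,P]\ge\frac14\sum_\ell n_\ell x_\ell$.

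*Rare renewals cause large losses.* On $\mathcal G$, the function $b_\ell$ takes at most $n_\ell+1$ values. By convexity,
$$\int_{\mathcal G}(t-b_\ell(t))\,dt\ge\frac{P'^2}{2(n_\ell+1)}.$$
Since $d_i<x_\ell$ for $i<\ell$, the first inequality in (5) gives $h_{x_\ell}(t-x_\ell/A)\ge t-b_\ell(t)$. Altogether,
$$\Gamma\ge\sum_{\ell=1}^m\Big(\frac{n_\ell x_\ell}4+\frac{P'^2}{4x_\ell(n_\ell+1)}\Big)\ge\frac{mP'}2-\frac14\sum_{\ell=1}^mx_\ell .$$
Thus $\Gamma/P\ge m/4-o(1)$ as $P\to\infty$, and Lemma 3 concludes the proof. ∎

### 3.4. Proof of Lemma 3

Fix a strategy. An execution of a task is *useful* if it is an ancestor of the final output, and *wasted* otherwise. The execution time exceeds $W$ by the wasted work plus the cost of the operations. We call this the *excess*.

#### 3.4.1. Cutting the run into epochs

Choose $P_0$ such that every trace of length $P\ge P_0/2$ has $\Gamma\ge\kappa P$. An *epoch* starts just before a task execution. It ends just before the first execution that starts once the epoch has performed $P_0/\sqrt\lambda$ work. Each epoch performs less than $\Theta=P_0/\sqrt\lambda+w$ work, so every run contains at least $\lfloor W/\Theta\rfloor$ complete epochs.

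Fix one of these epochs. Condition on the past, on the random choices of the strategy, and on the entire binary sequences of all earlier errors. The course of the epoch in the absence of new errors is then deterministic. Call it the *reference run*.

#### 3.4.2. Extracting a trace

In the reference run, let $\pi$ be a heaviest sequence of executions with correct outputs, each reading the output of the previous one. Let $P/\sqrt\lambda$ be its weight, and let $Z$ be the remaining work of the epoch. The useful executions of the epoch form such a sequence, so the reference run wastes at least $Z$.

Lay $\pi$ out on $(0,P]$. The *position* of a state is the length of the part of $\pi$ among its ancestors. For every verification, put a mass equal to its cost at the position of the verified state; this defines $\mu$. Let $e(t)$ be the execution of $\pi$ that covers $t$. Let $F(t)$ consist of $0$ and the positions of the slot contents when $e(t)$ starts.

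To check (3), take a state stored when $e(t')$ starts, with position $b\in(0,t)$. It does not descend from $e(t)$. So it is, or descends from, a state that was in a slot when $e(t)$ started, and that state also has position $b$.

If $b$ is a checkpoint of the trace, then the state of $\pi$ at position $b$ was saved. Indeed, either that state appears in a slot, or it was read by two different executions, which requires a recovery. Hence the operations of the reference run cost at least $C\cdot\#\{\text{checkpoints}\}+\mu[0,P]$.

#### 3.4.3. Inserting one error

Suppose that exactly one new error strikes, at a point $y$ interior to an execution of $\pi$, and that $Y=z$. Let $t\ge y$ satisfy $\mu[y,t]<z$.

Before $e(t)$ starts, all states that contain this error have positions in $[y,t]$. Less than $z$ time is spent verifying them, so the error stays hidden. The strategy therefore follows the reference run through $e(t)$.

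After $e(t)$, the live state is corrupted, and every correct stored state has position at most $b(y,t)$. All the work of $\pi$ between $b(y,t)$ and $t$ is therefore wasted. The epoch wastes at least $h_z(y)/\sqrt\lambda$.

#### 3.4.4. Summing over epochs

Consider the first $\Theta$ units of computing time from the start of the epoch. They contain no error with probability $q=e^{-\lambda\Theta}=1-o(1)$. They contain exactly one error, located in $dy$ on $\pi$, with probability $q\sqrt\lambda\,dy$. These events are disjoint, so the expected excess of the epoch is at least $q(\Gamma+Z)$.

If $Z\ge\kappa P_0$, this is at least $q\kappa P_0$. Otherwise, for small $\lambda$, we have $P\ge P_0-Z\sqrt\lambda\ge P_0/2$, and
$$\Gamma+Z\ge\kappa P_0+(1-\kappa\sqrt\lambda)Z\ge\kappa P_0 .$$
Summing over $\lfloor W/\Theta\rfloor$ epochs gives an expected excess of at least $(1-o(1))\kappa W\sqrt\lambda$, uniformly over strategies. ∎

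## 4. Dealing with light-tailed detectors

When misses die out quickly, the first level of the plan dominates and we can identify the leading constant. In the following theorem, the limit $\lambda\to0$ is taken first.

**Theorem 4.** *Fix $m$, $V$ and a detector such that $G(\rho x)/G(x)\to0$ as $x\to\infty$, for every $\rho>1$. Then, uniformly in $C\ge0$,*
$$\kappa_m=(1+o(1))\sqrt{2(C+\Phi_m)}\qquad\text{as }V^*\to\infty .$$

Write $\Phi=\Phi_m$ and $S=\sqrt{2(C+\Phi)}$, and fix $\varepsilon\in(0,1/10)$. An optimal plan has $x_1\le\Phi$ and $x_{\ell+1}\le\Phi/G(x_\ell)$, so $\Phi\to\infty$ with $V^*$. The hypothesis also gives $G(x)=O(x^{-2})$, so $\mathbb EY$ stays bounded.

### 4.1. Upper bound

In an optimal plan, replace each $x_\ell$, $\ell\ge1$, by $(1+\varepsilon)\max(x_\ell,\varepsilon\Phi)$. The first term becomes at most $(1+\varepsilon)\Phi$. Each later term becomes at most
$$(1+\varepsilon)(x_{\ell+1}+\varepsilon\Phi)\cdot o(1)\cdot G(x_\ell)=o(\Phi).$$
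Lemma 1(i) and (1) then give $\kappa_m\le(\sqrt{1+\varepsilon}+o(1))S$.

### 4.2. Lower bound

If $C\ge\Phi/\varepsilon$, the bound $\kappa_m\ge\sqrt{2C}$ gives $\kappa_m\ge S/\sqrt{1+\varepsilon}$. So assume $C<\Phi/\varepsilon$, and consider a trace with $\Gamma\le SP$. Take $A=2S/\varepsilon$. Then $A^2\le16\Phi/\varepsilon^3$, and the good points have measure at least $(1-\varepsilon)P$.

Define
$$z_1=(1-\varepsilon)\Phi,\qquad z_{i+1}=\frac{\varepsilon\Phi}{m\,G(z_i)}.$$
We have $z_1,\dots,z_m<V^*$, since otherwise Lemma 1(i) would give a plan with at most $m$ levels and cost below $\Phi$. For large $V^*$, we also have $z_i\ge4\Phi$ for all $i\ge2$.

Put $J=(1-4\varepsilon)\Phi$, $u_0=\varepsilon\Phi$, and $u_i=z_{i+1}/4$ for $1\le i\le m$. For $0\le i<m$, we have $J+2u_i\le z_{i+1}/(1+\varepsilon)$. For large $V^*$, the hypothesis on $G$ therefore yields
$$\frac{2A^2}{G(J+2u_i)}\le\frac{\varepsilon\Phi}{4m\,G(z_{i+1})}=u_{i+1}.\tag{7}$$

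Let $y_0=2\max_iu_i/A$. We claim that if $y>y_0$ is good and $c\ge y$ is a checkpoint, then $\mu(y,c]>J$.

Suppose not, and take $t$ slightly larger than $c$. Then $\mu(y,t]\le J$, and $c\in F(t)$ by (3). Apply Lemma 4(ii) with $(u,u')=(u_i,2u_i)$, for which $p\ge G(J+2u_i)$. By (7), the set $F(t)$ contains a point $b$ with $u_i<A(y-b)<u_{i+1}$, for each $i=0,\dots,m-1$. These $m$ points are distinct, positive and smaller than $y$. Together with $c$, they would need $m+1$ slots. This proves the claim.

Now consider a segment of length $T$ that ends at a checkpoint and contains a good point above $y_0$. By the claim and (4), it costs at least $C+J+T^2/2\ge\sqrt{2(C+J)}\,T$. Summing over these segments,
$$\Gamma\ge\sqrt{2(C+J)}\,\big((1-\varepsilon)P-y_0-\sqrt{2SP}\big).$$
Lemma 3 gives $\kappa_m\ge(1-\varepsilon)\sqrt{1-4\varepsilon}\,S$. Since $\varepsilon$ is arbitrary, Theorem 4 follows. ∎

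## 5. Performance of specific detectors

With one slot, $\Phi_1=V^*$ for every detector, so the law of the misses affects only a constant factor. With more slots, detectors of equal recall behave very differently. Write $N=V^*/V$ and $g=1-r$.

### 5.1. Results for power-law misses

Suppose that each error has its own detection probability, drawn from a Beta$(\beta,\beta')$ law, and that misses are independent given this probability. The recall is $\beta/(\beta+\beta')$, and $\mathbb P(X>j)=\Theta(j^{-\beta})$. So any exponent is compatible with any recall in $(0,1)$.

**Corollary 1.** *Fix a detector with $\mathbb P(X>j)=\Theta(j^{-\beta})$ and $\beta>0$. Let $e_m=1/(1+\beta+\dots+\beta^{m-1})$.*

(i) *We have $\kappa_m=\Theta\big(\sqrt{C+VN^{e_m}}\big)$. The constants depend only on the detector if $\beta\ne1$, and also on $m$ if $\beta=1$.*

(ii) *Let $C=O(V)$ and $N\to\infty$. Then $\kappa_m=O(\inf_k\kappa_k)$ if and only if*
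$$m\ge\frac{\ln\ln N}{|\ln\beta|}-O(1)\quad\text{when }\beta\ne1,\qquad m=\Omega(\log N)\quad\text{when }\beta=1.$$

*Proof.* Take $V=1$. Reading $x_0$ as $1$, the terms of a plan with $x_1\ge1$ are $a_\ell=\Theta(x_\ell/x_{\ell-1}^\beta)$. Let $M\ge1$ be the largest of these ratios. Then $N\le M^{1/e_m}$, so $\Phi_m=\Omega(N^{e_m})$. Theorem 2 gives the lower bound in (i).

For the upper bound, the numbers $q_\ell=e_m\beta^{m-\ell}$, $1\le\ell\le m$, sum to $1$. Set
$$\eta=-\sum_\ell q_\ell\ln q_\ell,\qquad K=e^\eta N^{e_m},\qquad x_\ell=Kq_\ell\,x_{\ell-1}^\beta .$$
Then $\ln x_m=(\ln K-\eta)/e_m=\ln N$, and $a_\ell=O(Kq_\ell)$. If $\beta\ne1$, the $q_\ell$ form a geometric sequence with ratio different from $1$, so $\eta$ and $\sum_\ell\sqrt{q_\ell}$ are bounded independently of $m$. Lemma 1 and (1) complete the proof of (i).

For (ii) with $\beta\ne1$, part (i) shows that $\kappa_m/\inf_k\kappa_k$ has order $N^{(e_m-e_\infty)/2}$, where $e_\infty=\lim_me_m$. Moreover, $e_m-e_\infty=\Theta(e^{-m|\ln\beta|})$. The ratio is bounded exactly under the stated condition.

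For $\beta=1$, geometric plans and the inequality of arithmetic and geometric means give
$$\Phi_m=\Theta\Big(\min_{L\le m}LN^{1/L}\Big).$$
This is always $\Omega(\log N)$, and it is $O(\log N)$ exactly when $m=\Omega(\log N)$. Theorem 2 and the bound on $\kappa_{2m-1}$ in Theorem 1 conclude the proof. ∎

### 5.2. Results for persistent and independent misses

**Persistent misses.** Suppose that an error is either caught at once or never caught by partial verifications. For $m\ge2$, the two-level plan with $x_1=V$ and the bound $\Phi_m\ge\mathbb EY$ give
$$\kappa_m=\Theta\big(\sqrt{C+V+gV^*}\big).$$
Slots beyond the second gain only a constant factor.

**Independent misses.** Let $\nu=V/\ln(1/g)$, so that $e^{-x/\nu}\le G(x)\le e^{-x/\nu}/g$. Measure costs in units of $\nu$, and let $\Lambda_i$ be the $i$-fold iterated logarithm of $V^*$. Fix $m\ge2$ and let $V^*\to\infty$.

The levels $x_\ell=(1+\varepsilon)\Lambda_{m-\ell}$, for $\ell<m$, give $\Phi_m\le(1+\varepsilon)\Lambda_{m-1}+o(1)$. Conversely, suppose that $\Phi_m\le(1-\varepsilon)\Lambda_{m-1}$. An optimal plan has $x_1\le\Phi_m$ and $x_{\ell+1}\le\Phi_me^{x_\ell}$. By induction, $x_\ell\le(1-\varepsilon)\Lambda_{m-\ell}<V^*$ for every level, which is impossible. In the original units, Theorem 4 therefore gives
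$$\kappa_m\sim\sqrt{2\big(C+\nu\ln^{(m-1)}(V^*/\nu)\big)} .$$

**A numerical example.** The simulations in [1] use $V^*=C$, $V=C/100$, $r=0.8$ and independent misses. Put $U=V(2-r)/r$. The first-order optimum for patterns with one verified checkpoint [4], with the number of verifications relaxed to a real number, is
$$\sqrt{2(C+V^*-U)}+\sqrt{2U}\approx2.17\sqrt C .$$

Now use two slots as in Section 2.3.2, with $x_1=6V$, $T_1=\sqrt{2.12\,C}$ and $T_2=128\,T_1$. As background, use only partial verifications, spaced by $\tau$. The mean detection distance is at most $\tau(1/r-1/2)$, so for the best $\tau$ the background and the detection distance together contribute at most $\sqrt{2U}$. The rate is at most
$$\sqrt{2U}+T_1+\frac{V^*}{T_2}+\frac{g^6T_2}2<1.65\sqrt C .$$
The second slot thus removes about a quarter of the first-order overhead. These figures are limiting coefficients, not simulation results.

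## 6. Related work

### 6.1. Silent errors

The closest work on partial verifications is that of Cavelan et al. [4], Bautista-Gomez et al. [5] and, for task chains, Benoit et al. [1]. These papers assume independent misses and verify every checkpoint with certainty.

Lu, Zheng and Chien [6] keep several checkpoint versions to absorb a detection latency. Aupy et al. [7] keep the most recent ones and estimate the risk that all are corrupted. They also place several checkpoints between guaranteed verifications, an approach developed in [8]. The backward diagnosis in Lemma 2 is theirs. Benoit, Herault, Robert and Tremodeux [9] use several checkpoints with a partial detector of bounded latency.

These studies optimize within given families of protocols. We know of no published bound that covers arbitrary laws of misses, arbitrary retention rules and adaptive strategies.

### 6.2. Multi-level checkpointing and bounded memory

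The rate of our one-slot-per-level protocol has the form of the first-order multi-level formula of [10], with error rates $\lambda G(x_{\ell-1})$ and costs $x_\ell$. Here the levels are chosen by the strategy, whereas in [10] the hardware supplies them. Rounding nested periods to powers of two is a classical device in inventory theory [11].

Bringmann et al. [12] and Bar-On et al. [13] study which of a bounded number of checkpoints to overwrite. They minimize the worst relative gap between checkpoints, and their models have no verifications.

### 6.3. Escalating guesses

The objective that defines $\Phi_m$ is the cost of a bounded number of bids for an unknown threshold. It is closely related to online bidding [14] and to reservation strategies for stochastic jobs [15]. The doubling argument in Lemma 1(iii) is standard in that area. Our contribution is to show that this quantity governs the overhead of resilience to silent errors.

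## 7. Conclusion

For rare silent errors on long chains of short tasks, the escalation cost $\Phi_m$ determines the optimal overhead with $m$ checkpoints, for any detector with an unbounded law of misses. The characterization holds up to a factor $O(\sqrt m)$ in overhead, or up to constants with twice the slots. The factor $\sqrt m$ is necessary in general. For rapidly decaying tails and fixed $m$, the leading constant is exact as $V^*\to\infty$. Once two checkpoints can be kept, recall alone no longer determines even the order of the overhead, so it is worth measuring how often a missed error is missed again.

Several questions remain open. We do not know a formula that is tight up to absolute constants for every detector and every $m$ at once. We have not treated tasks as long as the checkpointing period, nor fail-stop errors. Finally, our detectors expose an error after a number of verifications, and those whose sensitivity grows with elapsed time need a different analysis.
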